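# Frequentistic approximability of Bayesian prevision and rectifiability of the prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an exchangeable sequence with values in a finite set, with arbitrary prior $q$, predictive distribution $p_n$ and empirical distribution $e_n$. We determine when some function $\Phi$ of the frequency alone satisfies $\sum_n|p_n-\Phi(e_n)|^2<\infty$, and when the urn scheme driven by $\Phi$ merges in total variation with the Bayesian prevision of the entire future. For either event, the supremum of its probability over $\Phi$ equals the mass of the *parametric part* of $q$, the part which is a countable mixture of priors with densities on $C^1$ submodels. On the remaining part every $\Phi$ fails, and the total variation distance tends to one. No regularity of $q$ or $\Phi$ is assumed. The main step is a criterion for the rectifiability of a measure in terms of its Gaussian posterior means, which requires no density or doubling hypothesis. The necessity statement extends to finite partitions of any Polish sample space.

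## 1 Introduction

A Bayesian who regards a sequence of observations as exchangeable bases prevision on the observed frequency and on the size of the sample. A frequentistic prevision, in its purest form, uses the frequency alone. It may be the empirical distribution $e_n$ itself, or a functional $\Phi(e_n)$ such as a maximum likelihood fit. This paper identifies the Bayesians whose previsions can eventually be replaced by frequentistic ones.

Earlier comparisons concern the choice $\Phi(e_n)=e_n$. Cifarelli, Dolera and Regazzini (2016) proved that, for every prior, the predictive distribution $p_n$ approaches $e_n$ at the almost sure rate $\sqrt{\log\log n/n}$ in a suitable weak metric. See also Berti, Pratelli and Rigo (2018) and Dolera and Regazzini (2019). Faster rates require assumptions on the prior, as in Diaconis and Freedman (1990). On a finite sample space, Berti, Crimaldi, Pratelli and Rigo (2009) obtained the order $o(n^{-1/2})$ in probability for priors with a density, and $O(1/n)$ when the density is regular. They also showed that for discrete priors the order $n^{-1/2}$ cannot in general be improved.

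This last fact only says that $e_n$ may be the wrong procedure. If the prior is carried by the Hardy–Weinberg curve, for example, one should first project $e_n$ on that curve. The question behind these comparisons is whether, given an arbitrary prior, *some* function of the frequency reproduces the Bayesian prevision.

The natural standard of accuracy is that of Blackwell and Dubins (1962): the two parties should come to agree uniformly on all future events. Let $\mathbf P_n$ be the Bayesian law of the whole future after $n$ observations. Let $\mathbf U_n^\Phi$ be the law obtained by drawing each new observation from $\Phi$ evaluated at the current frequency. With $\rho$ denoting the law of the observations and $q$ the prior, we prove that

$$
\sup_\Phi\ \rho\big\{\|\mathbf P_n-\mathbf U_n^\Phi\|\to0\big\}
=\sup_\Phi\ \rho\Big\{\sum_n|p_n-\Phi(e_n)|^2<\infty\Big\}=q(R). \tag{1}
$$

Here $R$ is the largest set on which $q$ is a countable mixture of priors with densities on $C^1$ submodels, of any dimensions.

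Read from left to right, (1) is a representation theorem. Exchangeability and one requirement on the prevision of observables force the existence of differentiable models, integer numbers of parameters and prior densities. The predictive characterizations of parametric models in Fortini, Ladelli and Regazzini (2000) start instead from a sufficient statistic. The closest antecedent is the theorem of Hill, Lane and Sudderth (1987), by which the only exactly exchangeable two-colour urn processes are Pólya, i.i.d. or deterministic. Formula (1) settles the asymptotic version of their problem for any number of colours. It also shows which posteriors can be reproduced by predictive resampling (Fong, Holmes and Walker (2023)) when the resampling rule depends on the frequency only. For a single smooth model, the positive half of (1) is in the spirit of the efficiency of plug-in forecasts in Dawid (1984).

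The harder half rests on a geometric theorem. If the Gaussian posterior mean under a measure is insensitive, in a square-summable sense, to doubling the precision, then the measure is a sum of rectifiable measures. Related square function criteria are due to Tolsa and Toro (2015), who assume positive and finite densities, and to David, Engelstein and Mayboroda (2021), who assume Ahlfors regularity. An arbitrary prior offers neither, and not even a dimension. The criteria of Azzam, Tolsa and Toro (2020) and Dąbrowski (2021) need no density bounds, but they start from the distance to flat measures. Our task is to control that distance, after which the first of these two criteria applies. We do so by a linearization argument modelled on the decay of the excess in Allard (1972).

Section 2 contains the definitions and the results we quote. The theorems are stated in Section 3 and proved in Section 4.

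## 2 Preliminaries

### 2.1 Exchangeable observations and frequency rules

Unless stated otherwise, the observations $\xi_1,\xi_2,\dots$ take values in $\{0,\dots,d\}$. The probability vectors on this set form a simplex $\Delta\subset\mathbb R^{d+1}$, with Euclidean norm $|\cdot|$. An *open face* of $\Delta$ is the set of vectors with a given support, and $\Delta^\circ$ is the face of full support.

By de Finetti's theorem, $\rho=\int\theta^\infty q(d\theta)$, and $e_n=n^{-1}\sum_{i\le n}\delta_{\xi_i}$ converges a.s. to a random vector $\tilde\theta$ with law $q$. Given $\xi_1,\dots,\xi_n$, the law of $\xi_{n+1}$ is $p_n$ and the law of $(\xi_{n+1},\xi_{n+2},\dots)$ is $\mathbf P_n$.

Any sequence of forecasts $f_n=f_n(\xi_1,\dots,\xi_n)\in\Delta$ also determines a law $\mathbf U_n$ for the future, by drawing $\xi_{m+1}$ from $f_m$ for every $m\ge n$. A *frequency rule* is an arbitrary map $\Phi:\Delta\to\Delta$. For $f_n=\Phi(e_n)$ we write $\mathbf U_n^\Phi$.

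### 2.2 Merging of previsions

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. On $\Delta$ one has $|p-f|\le2H(p,f)$, and these two distances are equivalent on compact subsets of an open face.

Let $P,Q$ be laws of a sequence in a Borel space, with one-step predictive distributions $P_n,Q_n$. Suppose that, on the first $n$ coordinates, $P$ has a density $Z_n$ with respect to $Q$, and put $Z=\limsup Z_n$. Then $Q\{Z=\infty\}=0$, and the restriction of $P$ to $\{Z<\infty\}$ is absolutely continuous with respect to $Q$. By the theorem of Kabanov, Liptser and Shiryaev (1977),

$$
\{Z<\infty\}=\Big\{\sum_nH^2(P_n,Q_n)<\infty\Big\}\qquad P\text{-a.s.} \tag{2}
$$

See also Section VII.6 of Shiryaev (1996). If $P\ll Q$, the two conditional laws of the entire future merge in total variation, $P$-a.s. (Blackwell and Dubins (1962)).

### 2.3 Parametric priors and rectifiability

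A finite measure on $\Delta$ is *parametric* if it is a countable sum of measures, each having a density with respect to the surface measure of a $C^1$ submanifold of an open face. The dimensions may vary, and dimension zero gives a point mass.

The Borel sets on which $q$ is parametric are closed under countable unions and under taking Borel subsets. Hence there is a largest one, $R$, unique up to $q$-null sets. We call $q|_R$ the *parametric part* of $q$.

A measure on $\mathbb R^D$ is *$k$-rectifiable* if it is absolutely continuous with respect to the Hausdorff measure $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. These images can be replaced by $C^1$ submanifolds (Mattila (1995), Chapter 15). For $k=0$ the term means purely atomic. Thus a sum of rectifiable measures on an open face is parametric.

A *$k$-flat* measure is one of the form $c\mathcal H^k|_V$, with $c\ge0$ and $V$ an affine $k$-plane. We use Theorem I of Azzam, Tolsa and Toro (2020), which reads as follows.

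**Theorem A.** *Let $\mu$ be a Radon measure on $\mathbb R^D$ and $1\le k\le D$. Put*

$$
\alpha^*(x,r)=\frac1{r\,\mu(B(x,r))}\inf_L\sup_\varphi\Big|\int\varphi\,d(\mu-L)\Big|,
$$

*where $L$ is $k$-flat and $\varphi$ is $1$-Lipschitz with support in $B(x,r)$. Suppose that every point $x$ of a Borel set $E$ satisfies*

$$
\int_0^1\alpha^*(x,r)^2\,\frac{dr}r<\infty,\qquad \limsup_{r\to0}\frac{\mu(B(x,2r))}{\mu(B(x,r))}<\infty .
$$

*Then $\mu|_E$ is $k$-rectifiable.*

### 2.4 Gaussian posterior means

Put $G_{t,x}(y)=e^{-t|y-x|^2/2}$. For a nonzero measure $\nu$ on $\mathbb R^D$ which integrates all these functions, define

$$
m_\nu(t,x)=\int G_{t,x}\,d\nu,\qquad
a_\nu(t,x)=\frac{\int y\,G_{t,x}(y)\,\nu(dy)}{m_\nu(t,x)}=x+\frac1t\nabla_x\log m_\nu(t,x).
$$

We call $G_{t,x}\nu/m_\nu(t,x)$ the posterior at $(t,x)$, so that $a_\nu(t,x)$ is its mean. If $\nu$ is flat, $a_\nu(t,\cdot)$ is the orthogonal projection on its plane, whatever $t$ is. In general, we measure the dependence on $t$ by

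$$
w_K(\nu)^2=\int_1^4\!\int_{|x|<K}\min\big\{1,|a_\nu(2t,x)-a_\nu(t,x)|^2\big\}\,dx\,dt .
$$

For a finite measure $\mu$, let $N(x,r)=\int e^{-|y-x|/r}\mu(dy)$. Let $\mu_{x,r}$ be the image of $\mu/N(x,r)$ under $y\mapsto(y-x)/r$.

## 3 Main results

The first theorem says that no frequency rule works outside the parametric part.

**Theorem 1.** *For every prior $q$ and every frequency rule $\Phi$, one has, $\rho$-a.s. on $\{\tilde\theta\notin R\}$,*

$$
\sum_n|p_n-\Phi(e_n)|^2=\infty\qquad\text{and}\qquad\|\mathbf P_n-\mathbf U_n^\Phi\|\to1 .
$$

Since $\Phi$ may be discontinuous, this covers rules which try to read the sample size from the denominators of $e_n$. The converse requires no smoothness of the prior densities, and no more than $C^1$ regularity of the models.

**Theorem 2.** *For every prior $q$ and every $\varepsilon>0$ there are a compact set $K\subset R$ with $q(R\setminus K)<\varepsilon$ and a Lipschitz frequency rule $\Phi$ such that, $\rho$-a.s. on $\{\tilde\theta\in K\}$,*

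$$
\sum_n|p_n-\Phi(e_n)|^2<\infty\qquad\text{and}\qquad\|\mathbf P_n-\mathbf U_n^\Phi\|\to0 .
$$

Together, the two theorems give (1). Theorem 1 is deduced from the following criterion.

**Theorem 3.** *Let $\mu$ be a finite measure with compact support in $\mathbb R^D$, and let $\Gamma$ be a Borel set such that*

$$
\sum_{j\ge0}w_3(\mu_{x,2^{-j}})^2<\infty\qquad(x\in\Gamma).
$$

*Then $\mu|_\Gamma=\mu_0+\dots+\mu_D$, where $\mu_k$ is $k$-rectifiable.*

On general sample spaces we obtain necessity only. It holds even though the Bayesian uses the complete observations.

**Corollary 4.** *Let the $\xi_n$ be exchangeable in a Borel subset of a Polish space, and let $A_0,\dots,A_d$ be a Borel partition. Write $\bar p_n$ and $\bar e_n$ for the vectors of predictive probabilities and of frequencies of the cells. Let $\bar R$ carry the parametric part of the law of $\bar\theta=\lim\bar e_n$. Then, for every frequency rule $\Phi$, one has $\sum_n|\bar p_n-\Phi(\bar e_n)|^2=\infty$ a.s. on $\{\bar\theta\notin\bar R\}$.*

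**Remark 1.** For exchangeable events ($d=1$), the parametric part is the sum of the discrete and absolutely continuous parts of $q$. The suprema in (1) are then one minus the singular continuous mass. For $d\ge2$ dimension is not enough to decide. The natural measure on a four-corner Cantor set has dimension one, like a prior on a curve, but its parametric part vanishes.

**Remark 2.** One cannot take $\varepsilon=0$ in Theorem 2. Let $d=1$ and let $q$ charge every rational $\theta\in(0,1)$. On $\{\tilde\theta=\theta\}$ one has $e_n=\theta$ infinitely often, so a rule that works a.s. must fix all these rationals. But on the same event $\sum|p_n-\theta|^2<\infty$ by Lemma 5(a) below, whereas $\sum|e_n-\theta|^2=\infty$.

Model selection removes this loss. The proof of Theorem 2 gives disjoint compact sets $K_l$ exhausting $R$, with rules $\Phi_l$. Use at time $n$ the first $\Phi_l$ for which $\operatorname{dist}(e_n,K_l)\le n^{-1/4}$. Almost surely on $\{\tilde\theta\in R\}$, this procedure changes rule finitely often and satisfies both conclusions of Theorem 2. By Theorem 1, no procedure that settles on one of countably many rules does better.

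**Remark 3.** For fractal priors the failure is already visible at the scale $n^{-1/2}$. Suppose $q(\Delta^\circ)=1$. By Lemma 7 and inequality (14), for $q$-almost every $\theta$, the convergence $\sqrt n\,|p_n-\Phi(e_n)|\to0$ in $\theta^\infty$-probability forces $q$ to have an integer local dimension at $\theta$. So under the Cantor distribution no rule attains the order $o(n^{-1/2})$ in this sense. Theorem 1 goes further, since it also excludes nonrectifiable measures that look flat at all small scales.

## 4 Proofs

Subsection 4.1 collects two consequences of (2). Theorem 3 is proved in Subsections 4.2–4.4, Theorem 1 in 4.5–4.6, Theorem 2 in 4.7–4.8, and Corollary 4 in 4.9. Constants $C,c>0$ may change from line to line.

### 4.1 Two consequences of the merging theorems

**Lemma 5.** (a) *If $q'\ll q$ is another prior, with law $\rho'$ and predictive distributions $p_n'$, then $\sum H^2(p_n',p_n)<\infty$ holds $\rho'$-a.s.*

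(b) *For any forecasts $f_n$, $\rho$-a.s., $\|\mathbf P_n-\mathbf U_n\|$ tends to $0$ if $\sum H^2(p_n,f_n)<\infty$, and to $1$ otherwise.*

*Proof.* Part (a) follows from $\rho'\ll\rho$ and (2), on any Borel sample space.

For (b), let $Q$ have predictive distributions $f_n'=(1-2^{-n})f_n+2^{-n}\upsilon$, with $\upsilon$ uniform. Replacing $f_n$ by $f_n'$ does not affect the convergence of the series, and it changes $\mathbf U_n$ by at most $2^{1-n}$. Apply Subsection 2.2 with $P=\rho$. By Lévy's theorem, the conditional $\rho$-probability of $\{Z=\infty\}$ tends to the indicator of this event, while its conditional $Q$-probability is zero. This gives the limit $1$ on $\{Z=\infty\}$. On the complement, it shows that $\rho$ merges with $\rho(\cdot\mid Z<\infty)$, which merges with $Q$ by the Blackwell–Dubins theorem. ∎

### 4.2 Rigidity and local dimension

**Lemma 6.** *If $a_\nu(2t,x)=a_\nu(t,x)$ on a nonempty open set of pairs $(t,x)$, then $\nu$ is flat.*

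*Proof.* By analyticity the identity holds everywhere, so $a_\nu(t,x)=\lim_l a_\nu(2^lt,x)$. If $x$ has a unique nearest point in $\operatorname{supp}\nu$, the limit is that point. This is the case for Lebesgue-almost every $x$ and for every $x\in\operatorname{supp}\nu$. By continuity, $a_\nu(t,\cdot)$ maps $\mathbb R^D$ into $\operatorname{supp}\nu$, and it fixes $\operatorname{supp}\nu$ pointwise.

Let $V$ be the affine hull of the support, and $k$ its dimension. The Jacobian of $a_\nu(t,\cdot)$ is $t$ times the posterior covariance, which is nondegenerate along $V$. Hence $\operatorname{supp}\nu$ contains a relatively open subset of $V$. By analyticity, $a_\nu(t,x)=x$ on all of $V$, so $m_\nu(t,\cdot)$ is constant on $V$. Finally, $\nu$ is the vague limit of $(t/2\pi)^{k/2}m_\nu(t,\cdot)\mathcal H^k|_V$ as $t\to\infty$. ∎

For $\mu$ as in Theorem 3, put

$$
\kappa_x(t)=-2\,\frac{\partial\log m_\mu(t,x)}{\partial\log t}=\frac{t\int|y-x|^2G_{t,x}(y)\,\mu(dy)}{m_\mu(t,x)} .
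$$

The function $\kappa_x(t)/t$ is nonincreasing, since its derivative is minus one half of a variance.

**Lemma 7.** *Suppose that $\liminf_{r\to0}r^{-D}\mu(B(x,r))>0$ and $w_1(\mu_{x,2^{-j}})\to0$. Then $\kappa_x(t)$ converges, as $t\to\infty$, to an integer $k\in\{0,\dots,D\}$.*

*Proof.* Write $\kappa=\kappa_x$. The first hypothesis gives $m_\mu(t,x)\ge ct^{-D/2}$ for large $t$, so $\liminf\kappa\le D$.

Take any $t_i\to\infty$ along which $\kappa(t_i)$ is bounded. Let $\nu_i$ be the image of $\mu$ under $y\mapsto\sqrt{t_i}(y-x)$, normalized by $m_{\nu_i}(1,0)=1$. By the second hypothesis, along a subsequence,

$$
a_{\nu_i}(2t,z)-a_{\nu_i}(t,z)\to0\quad\text{for almost all }(t,z)\text{ with }t|z|^2<1. \tag{3}
$$

We claim that if $\kappa(\tau t_i)$ is bounded, then so is $\kappa(2\tau t_i/3)$. Indeed, the posteriors of $\nu_i$ at $(\tau,0)$ are then tight, so $a_{\nu_i}(t,z)$ is bounded in $i$ for every $t>\tau$ and every $z$. By (3), there is $t\in(\tau/2,2\tau/3)$ such that $a_{\nu_i}(t,z)$ is bounded for almost every small $z$. Let $\pi_i$ be the posterior at $(t,0)$. Convexity of its cumulant generating function gives

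$$
\log\int e^{tz\cdot y}\pi_i(dy)\le t\,z\cdot a_{\nu_i}(t,z).
$$

Apply this at finitely many such $z$ whose convex hull is a neighbourhood of $0$. The $\pi_i$ then have a uniformly bounded exponential moment, so $\kappa(tt_i)$ is bounded. The claim follows from the monotonicity of $\kappa(t)/t$.

Thus $\kappa(\tau t_i)$, and therefore $m_{\nu_i}(\tau,0)$, is bounded for every $\tau>0$. A further subsequence of $\nu_i$ converges vaguely to some $\nu\neq0$, together with all Gaussian moments. By (3) and Lemma 6, $\nu$ is flat. If its plane has dimension $k$ and distance $h$ from the origin, then

$$
\kappa(\tau t_i)\to k+\tau h^2\quad\text{locally uniformly in }\tau>0. \tag{4}
$$

Suppose $\liminf\kappa<c'<c<\limsup\kappa$, with $c$ not an integer. There are intervals $[t_i,s_i]$ tending to infinity on which $\kappa\le c$, with $\kappa(t_i)=c$ and $\kappa(s_i)=c'$. In (4) we then have $k+h^2=c$, so $h>0$ and the limit exceeds $c$ for every $\tau>1$. This forces $s_i/t_i\to1$, and then (4) gives $c'=c$, a contradiction. So $\kappa$ has a finite limit, and (4) shows that $h=0$ and that the limit is $k$. ∎

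### 4.3 An inequality between three scales

The first hypothesis of Lemma 7 holds $\mu$-a.e., by differentiation of measures. Fix $k$ and let $\Gamma_k$ be the set of $x\in\Gamma\cap\operatorname{supp}\mu$ with $\kappa_x(t)\to k$. By the theorems of Egorov and Lebesgue–Besicovitch, $\Gamma_k$ is covered, up to a null set, by countably many compact sets $E$, each contained in a compact $F\subset\Gamma_k$ with these properties:

(i) $\kappa_x(t)\to k$ and $w_3(\mu_{x,2^{-j}})\to0$ uniformly on $F$, and $\sum_jw_3(\mu_{x,2^{-j}})^2$ is bounded on $F$;

(ii) for some $r_0>0$, one has $\mu(F\cap B(x,r))\ge\frac12\mu(B(x,r))$ whenever $x\in E$ and $r<r_0$.

It suffices to prove that $\mu|_E$ is $k$-rectifiable. We write $E^r$ for the open $r$-neighbourhood of $E$.

By (i) and the compactness of the support, there is $p\ge1$ with $\kappa_x(t)\le p$ for all $x\in F$ and $t>0$. Hence $m_\mu(t/s^2,x)\le s^pm_\mu(t,x)$ for $s\ge1$. Markov's inequality gives $m_\mu(t,x)\le2\mu(B(x,\sqrt{2p/t}))$. Together these yield

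$$
\mu(B(x,sr))\le Cs^p\mu(B(x,r))\qquad(x\in F,\ r>0,\ s\ge1). \tag{5}
$$

**Lemma 8.** *Let $r_i\to0$ be powers of $2$ and $x_i\in E^{r_i}$. A subsequence of $\mu_{x_i,r_i}$ converges vaguely, with uniformly polynomial growth, to a nonzero $k$-flat measure. Its plane contains every limit point of the sets $(E-x_i)/r_i$.*

*Proof.* Inequality (5) gives the growth bound, and it shows that those limit points belong to the support of any vague limit. By (i) and Lemma 6 the limit is flat. Its dimension is $k$ because $\kappa_x\to k$ uniformly on $E$. ∎

If $k=0$, Lemma 8 shows that $E$ cannot contain arbitrarily close pairs of points. Then $E$ is finite and there is nothing more to prove. Assume from now on that $k\ge1$.

For a signed measure or a linear functional $\sigma$, put

$$
\|\sigma\|_{x,r}=\sup\big\{\sigma(\varphi):\ \varphi\in C^1_c,\ |\varphi(y)|+r|\nabla\varphi(y)|\le e^{-|y-x|/r}\big\},
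$$

and define

$$
\alpha(x,r)=\inf_{L\ k\text{-flat}}\frac{\|\mu-L\|_{x,r}}{N(x,r)}\le1 .
$$

Directly from the definitions,

$$
\alpha(x,r)\le e^{2|x-x'|/r}\alpha(x',r),\qquad \|\sigma\|_{x,r}\le\frac{r'}r\|\sigma\|_{x,r'}\quad(r'\ge r). \tag{6}
$$

Given $\Lambda\ge4$ and $K\geq1$, let

$$
\bar\alpha(x,r)=\frac1{N(x,r)}\int_{E^{r/\Lambda}}\alpha(y,r/\Lambda)\,e^{-|y-x|/r}\mu(dy),\qquad
\omega(x,r)=\frac{\mu\big(B(x,Kr)\setminus E^{r/(4\Lambda)}\big)}{N(x,r)} .
$$

**Lemma 9.** *There is $C_0$, depending only on $D$, with the following property. For every $\Lambda\ge4$ there is $K$ such that, for all $r=2^{-j}<1/K$ and $x\in E^r$,*

$$
\alpha(x,r)\le\frac{C_0}\Lambda\big[\alpha(x,\Lambda r)+\bar\alpha(x,r)\big]+K\big[w_1(\mu_{x,r})+\omega(x,r)\big]. \tag{7}
$$

*Proof.* In this proof $C$ depends only on $D$.

*Step 1: normalization.* Fix $\Lambda$ and put $\delta=1/\Lambda$. Suppose that (7) fails at $(x_i,r_i)$ with $K=i$, for every $i$. Write $\nu_i=\mu_{x_i,r_i}$ and $E_i=(E-x_i)/r_i$, and let $\alpha_i$ denote the coefficients $\alpha$ of $\nu_i$. Put $\omega_i=\omega(x_i,r_i)$ and

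$$
\varepsilon_i=\alpha(x_i,\Lambda r_i)+\bar\alpha(x_i,r_i).
$$

The failure of (7) means that

$$
\alpha_i(0,1)>C_0\delta\varepsilon_i+i\,[w_1(\nu_i)+\omega_i].
$$

By Lemma 8 we may assume $\nu_i\to L=c\mathcal H^k|_V$. By the growth bound and the Arzelà–Ascoli theorem, the convergence holds in every norm $\|\cdot\|_{y,s}$. So $\alpha_i(0,1)\to0$, and hence $\varepsilon_i\to0$. By (6), $\alpha_i(0,1)=O(\varepsilon_i)$. Therefore $\varepsilon_i>0$ and

$$
w_1(\nu_i)+\omega_i=o(\varepsilon_i). \tag{8}
$$

We shall show that $\alpha_i(0,1)\le C\delta\varepsilon_i$ for large $i$ along a subsequence. This is a contradiction once $C_0\ge C$.

The plane $V$ passes within distance $1$ of the origin and $\int e^{-|y|}dL=1$, so $1/C\le c\le C$. Moving the origin to the nearest point of $V$ changes $e^{-|y|}$, $\alpha_i(0,1)$ and $\alpha_i(0,\Lambda)$ by bounded factors. We may thus use coordinates $y=(u,z)\in\mathbb R^k\times\mathbb R^{D-k}$ with $V=\{z=0\}$.

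*Step 2: the linearized equation.* Since $\int e^{-|y|/\Lambda}dL\le C\Lambda^k$, for large $i$ there are $k$-flat measures $L_i$ such that $\sigma_i=(\nu_i-L_i)/\varepsilon_i$ satisfies $\|\sigma_i\|_{0,\Lambda}\le C\Lambda^k$. In particular $L_i\to L$.

Let $\mathcal B$ be the separable Banach space of $C^1$ functions with $|\varphi|+|\nabla\varphi|=o(e^{-|y|/\Lambda})$ at infinity, under the corresponding weighted norm. Along a subsequence, $\sigma_i$ converges pointwise on $\mathcal B$ to a functional $\sigma$ with $\|\sigma\|_{0,\Lambda}\le C\Lambda^k$. Put

$$
v_t(x)=\frac{\sigma(G_{t,x})}{t\,m_L(t,x)} .
$$

This function is real analytic in $(t,x)$, and

$$
\frac{a_{\nu_i}(t,x)-a_{L_i}(t,x)}{\varepsilon_i}=\frac1{t\varepsilon_i}\nabla\log\Big(1+\varepsilon_i\frac{\sigma_i(G_{t,x})}{m_{L_i}(t,x)}\Big)\longrightarrow\nabla v_t(x).
$$

Since $a_{L_i}$ does not depend on $t$, (8) and Fatou's lemma give $\nabla v_{2t}=\nabla v_t$ on an open set, and hence everywhere. Set $v=v_{\Lambda^{-2}}$. For $t=2^l\Lambda^{-2}$ there are then constants $c_t$ such that

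$$
\sigma(G_{t,x})=c\,t\,(2\pi/t)^{k/2}e^{-t|z|^2/2}\,\big(v(x)+c_t\big),\qquad x=(u,z). \tag{9}
$$

The bound on $\sigma$ gives $|\nabla_x^l\sigma(G_{\Lambda^{-2},x})|\le C\Lambda^{k-l}e^{|x|/\Lambda}$ for $l\le3$. Consequently,

$$
|\nabla^3v(u,0)|\le C\delta e^{|u|/\Lambda}. \tag{10}
$$

Let $\varphi\in C_c^\infty$. The functions $\varphi_t=(t/2\pi)^{D/2}\int\varphi(x)G_{t,x}\,dx$ tend to $\varphi$ in $\mathcal B$ as $t\to\infty$. Integrating (9) and using Taylor's formula in $z$, we get

$$
\frac{\sigma(\varphi_t)}c=t\int_V\varphi\,(v+c_t)\,du+\frac12\int_V\Delta_z[\varphi\,(v+c_t)]\,du+O\Big(\frac{1+|c_t|}t\Big).
$$

Divide by $t$. A choice of $\varphi$ with $\int_V\varphi\neq0$ shows that $c_t$ has a finite limit, which we absorb into $v$. General $\varphi$ then show that $v=0$ on $V$. Returning to the display, we see that $tc_t$ converges. Thus

$$
\sigma(\varphi)=c\int_V\big(h\varphi+g\cdot\nabla_z\varphi\big)\,du,
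$$

where $h(u)=\text{const}+\frac12\Delta_zv(u,0)$ and $g(u)=\nabla_zv(u,0)$. By (10), both $|\nabla h|$ and $|\nabla^2g|$ are at most $C\delta e^{|u|/\Lambda}$.

*Step 3: a better flat measure.* Let $L_i'$ be the image of $(1+\varepsilon_ih(0))L_i$ under the affine map

$$
(u,z)\mapsto\big(u,\ z+\varepsilon_i[g(0)+\nabla g(0)u]\big).
$$

It is $k$-flat. The functionals $\sigma_i'=(\nu_i-L_i')/\varepsilon_i$ are bounded in $\|\cdot\|_{0,2}$, and they converge on $C_c^\infty$ to

$$
\sigma'(\varphi)=\int_V\big(h_1\varphi+g_1\cdot\nabla_z\varphi\big)\,du,\qquad |h_1(u)|+|g_1(u)|\le C\delta e^{|u|/2}. \tag{11}
$$

Here $h_1/c$ and $g_1/c$ are the Taylor remainders of $h$ and $g$, of orders zero and one. It remains to prove that

$$
\limsup_i\|\sigma_i'\|_{0,1}\le C\delta. \tag{12}
$$

*Step 4: from weak convergence to (12).* We first record a finite-dimensional fact. The $k$-flat measures near $L$ are the images of $c'\,du$ under $u\mapsto(u,z_0+Mu)$. They depend in a Lipschitz way on $(c',z_0,M)$ in the norm $\|\cdot\|_{0,1}$. Take a radial bump function $\zeta$ supported in the unit ball, and let $\phi_s$ run through the functions $\zeta$, $z_a\zeta$ and $u_bz_a\zeta$. The integrals of the $\phi_s$ define a smooth map of $(c',z_0,M)$, whose differential at $(c,0,0)$ is diagonal and invertible. After translation and dilation it follows that, for $y\in V$ and $k$-flat $L^1,L^2$ close enough to $L$,

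$$
\|L^1-L^2\|_{y,\delta}\le C\max_s|(L^1-L^2)(\phi_s^y)|,\qquad \phi_s^y=\phi_s\big((\cdot-y)/\delta\big). \tag{13}
$$

Now let $\varphi$ be a test function for $\|\cdot\|_{0,1}$. Because the $\sigma_i'$ are bounded in $\|\cdot\|_{0,2}$, cutting $\varphi$ off outside a sufficiently large ball changes $\sigma_i'(\varphi)$ by at most $\delta$, uniformly in $i$ and $\varphi$. So we may assume that $\varphi$ is supported in a fixed ball and that $|\varphi|+|\nabla\varphi|\le Ce^{-|y|}$.

Take a smooth partition of unity $\eta_l$ with $\operatorname{supp}\eta_l\subset B(y_l,\delta/4)$ and $|\nabla\eta_l|\le C/\delta$, where the $y_l$ form a lattice of mesh comparable to $\delta$. Write

$$
\varphi=\bar\varphi+\sum_l\varphi_l,\qquad\bar\varphi=\sum_l\varphi(y_l)\eta_l,\qquad\varphi_l=(\varphi-\varphi(y_l))\eta_l .
$$

Only a fixed finite set of indices occurs, so the terms $o(1)$ below are uniform in $\varphi$.

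The function $\bar\varphi$ lies in a fixed finite-dimensional space and satisfies $|\bar\varphi|+|\nabla\bar\varphi|\le Ce^{-|y|}$. By (11), $|\sigma_i'(\bar\varphi)|\le C\delta+o(1)$.

Suppose $\operatorname{dist}(y_l,V)>\delta$. For large $i$ the support of $\varphi_l$ misses the plane of $L_i'$, and by Lemma 8 it misses $E_i^{\delta/4}$. By (8), $\sigma_i'(\varphi_l)=o(1)$.

For each remaining index, let $y_l'$ be the projection of $y_l$ on $V$, and put $B_l=B(y_l',\delta/4)$. For large $i$ we have $\nu_i(B_l)\ge\delta^k/C$. Since $\omega_i\to0$, the ball $B_l$ meets $E_i^{\delta/4}$, and hence $B_l\subset E_i^\delta$. These balls have bounded overlap. So (6) and the definition of $\bar\alpha$ give

$$
\sum_le^{-|y_l|}\,\delta^k\alpha_i(y_l',\delta)\le C\varepsilon_i ,
$$

the sum running over the remaining indices.

Choose $k$-flat measures $L_{i,l}$ with $\|\nu_i-L_{i,l}\|_{y_l',\delta}\le C\delta^k\alpha_i(y_l',\delta)+\varepsilon_i^2$. They converge to $L$. Apply (13) to $L_{i,l}$ and $L_i'$, and then use (11):

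$$
\begin{aligned}
\|\sigma_i'\|_{y_l',\delta}
&\le C\delta^k\frac{\alpha_i(y_l',\delta)}{\varepsilon_i}+C\max_s|\sigma_i'(\phi_s^{y_l'})|+o(1)\\
&\le C\delta^k\Big(\frac{\alpha_i(y_l',\delta)}{\varepsilon_i}+e^{|y_l|/2}\Big)+o(1).
\end{aligned}
$$

Finally, $|\varphi_l|+\delta|\nabla\varphi_l|\le C\delta e^{-|y_l|}$. Therefore

$$
\sum_l|\sigma_i'(\varphi_l)|\le C\delta\Big(1+\sum_l\delta^ke^{-|y_l|/2}\Big)+o(1)\le C\delta+o(1),
$$

because these $y_l$ lie within $\delta$ of a $k$-plane. This proves (12) and the lemma. ∎

### 4.4 Proof of Theorem 3

Divide $\mathbb R^D$ into cubes of diameter $r$. On each cube $Q$ one has $N(\cdot,r)\ge\mu(Q)/e$. Hence, for every $y$,

$$
\int\frac{e^{-|y-x|/r}}{N(x,r)}\,\mu(dx)\le C_D .
$$

Put $r_j=2^{-j}$, $\Lambda=2^s$ and $S_j=\int_{E^{r_j}}\alpha(x,r_j)^2\mu(dx)$. By Jensen's inequality and the last bound, $\int\bar\alpha(x,r_j)^2\mu(dx)\le C_DS_{j+s}$. Square (7), integrate over $E^{r_j}$, and note that $\omega\le e^K$. If $s$ is large enough, we obtain for all large $j$

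$$
S_j\le\tfrac14(S_{j-s}+S_{j+s})+C\int_{E^{r_j}}\big[w_1(\mu_{x,r_j})^2+\omega(x,r_j)\big]\mu(dx).
$$

The integral of $\omega$ is at most $C\mu(E^{(K+1)r_j}\setminus E^{r_j/(4\Lambda)})$. Each point belongs to a bounded number of these shells, so these terms are summable.

For $x\in E^r$ and $y\in B(x,2r)$ we have $w_1(\mu_{x,r})\le w_3(\mu_{y,r})$. By (ii) and (5), $\mu(F\cap B(x,2r))\ge cN(x,r)$ for small $r$. Average over $y\in F\cap B(x,2r)$ and use the first display again. This gives

$$
\int_{E^r}w_1(\mu_{x,r})^2\mu(dx)\le C\int_Fw_3(\mu_{y,r})^2\mu(dy),
$$

which is summable along $r=r_j$ by (i).

Since $S_j\le\mu(\mathbb R^D)$, we can sum the inequality for $S_j$ over a finite range and absorb the first term on the right, up to a bounded error. Hence $\sum_jS_j<\infty$, and $\sum_j\alpha(x,r_j)^2<\infty$ for almost every $x\in E$. By (5), $\alpha^*(x,r)\le C\alpha(x,r_j)$ for $x\in E$ and $r_{j+1}<r\le r_j$. Inequality (5) also supplies the doubling hypothesis of Theorem A. So $\mu|_E$ is $k$-rectifiable. ∎

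### 4.5 From frequencies to Gaussian kernels

Suppose $q(\Delta^\circ)=1$. Then $p_n=b(n,e_n)$, where

$$
b(n,x)=\frac{\int y\,e^{-n\,\mathrm{KL}(x,y)}q(dy)}{\int e^{-n\,\mathrm{KL}(x,y)}q(dy)},\qquad \mathrm{KL}(x,y)=\sum_ix_i\log\frac{x_i}{y_i}.
$$

The map $\psi(x)=(2\sqrt{x_i})_i$ is a diffeomorphism of $\Delta^\circ$ onto the positive part of the sphere of radius $2$ in $\mathbb R^D$, with $D=d+1$. The smooth map $\chi(y)=(y_i^2/|y|^2)_i$, from $\mathbb R^D\setminus\{0\}$ to $\Delta$, satisfies $\chi\circ\psi=\mathrm{id}$. Put $\mu=q\circ\psi^{-1}$.

Call $\theta\in\Delta^\circ$ *ordinary* if $\liminf_{r\to0}r^{-d}q(B(\theta,r))>0$. By differentiation of measures, $q$-almost every point is ordinary.

**Lemma 10.** *Let $\theta$ be ordinary and $A>0$. For all large $n$,*

$$
|\psi(b(n,x))-a_\mu(t,\psi(x'))|\le n^{-3/4}
$$

*whenever $x,x'\in\Delta$, $|x-\theta|\le n^{-1/2}\log n$, $|x'-x|\le A/n$ and $|t-n|\le A\sqrt n$.*

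*Proof.* Put $r=n^{-1/2}$ and $\ell=\log n$. We compare the two laws proportional to $e^{-W}q$, with

$$
W(y)=n\,\mathrm{KL}(x,y)\qquad\text{and}\qquad W(y)=\tfrac t2|\psi(y)-\psi(x')|^2 .
$$

Both functions are $O(\ell^2)$ on $B(\theta,r)$ and at least $c\ell^4$ outside $B_n=B(\theta,r\ell^2)$. Since $\theta$ is ordinary, both laws give mass $O(n^{-2})$ to the complement of $B_n$. On $B_n$, by Taylor's formula, both functions equal

$$
\frac n2\sum_i\frac{(y_i-x_i)^2}{\theta_i}+O(r\ell^6).
$$

So the two expectations of $\psi$ differ by $O(r^2\ell^8)$. The second expectation is $a_\mu(t,\psi(x'))$, and the first is $\psi(b(n,x))+O(r^2\ell^4)$. ∎

### 4.6 Proof of Theorem 1

By Lemma 5(b), it is enough to prove that the series diverges. By Lemma 5(a), we may condition $q$ on an open face, and we may then compose $\Phi$ with the projection on the closure of that face. Vertices are trivial. So assume $q(\Delta^\circ)=1$.

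Let $\Gamma'$ be the Borel set of ordinary $\theta$ for which $\sum|b(n,e_n)-\Phi(e_n)|^2$ converges with positive $\theta^\infty$-probability. We must show that $q|_{\Gamma'}$ is parametric. Fix $\theta\in\Gamma'$, work under $\theta^\infty$, and put

$$
Y_n=\min\{1,\ n|b(n,e_n)-\Phi(e_n)|^2\},\qquad\bar Y_n=\mathsf E\,Y_n .
$$

*Summability in the mean.* Each $Y_m$ is a symmetric function of $m$ i.i.d. variables. For $n\le m$, the Hoeffding decomposition gives

$$
\operatorname{Var}\mathsf E(Y_m\mid\xi_1,\dots,\xi_n)\le\frac nm\operatorname{Var}Y_m ,
$$

as in Dembo, Kagan and Shepp (2001). Since $\operatorname{Var}Y_n\le\bar Y_n$, it follows that $\operatorname{Cov}(Y_n,Y_m)\le\frac12\sqrt{n/m}\,(\bar Y_n+\bar Y_m)$. Hence

$$
\operatorname{Var}\sum_{n\le M}\frac{Y_n}n\le4\sum_{n\le M}\frac{\bar Y_n}n .
$$

If $\sum\bar Y_n/n$ diverged, Chebyshev's inequality would give $\sum Y_n/n=\infty$ a.s., contrary to $\theta\in\Gamma'$. So $\sum\bar Y_n/n<\infty$.

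*Elimination of the rule.* Let $r=2^{-j}$ be small, $t\in(1,4)$ and $|z|<3$. Put $T=t/r^2$ and $y=\psi(\theta)+rz$. Because $\mu$ is carried by the sphere of radius $2$,

$$
a_\mu(T,y)=a_\mu\big(T|y|/2,\ \psi(\chi(y))\big),
$$

and the same holds for $2T$. Let $n=\lfloor T\rfloor$, and let $x$ be a possible value of $e_n$ nearest to $\chi(y)$. Lemma 10, applied at $n$ and at $2n$, gives

$$
|a_\mu(2T,y)-a_\mu(T,y)|\le C|b(2n,x)-\Phi(x)|+C|b(n,x)-\Phi(x)|+2n^{-3/4}.
$$

The point $x$ is also a possible value of $e_{2n}$, and $|x-\theta|\le Cr$. By Stirling's formula, each of the events $\{e_n=x\}$ and $\{e_{2n}=x\}$ has probability at least $cr^d$. The pairs $(t,z)$ leading to a given $(n,x)$ form a set of volume at most $Cr^{d+2}$. Dividing by $r$, squaring, truncating at $1$ and integrating, we find

$$
w_3(\mu_{\psi(\theta),2^{-j}})^2\le C\sum_{4^j\le n<4^{j+1}}\frac{\bar Y_n+\bar Y_{2n}}n+C2^{-j}. \tag{14}
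$$

The right side is summable in $j$. By Theorem 3, $\mu|_{\psi(\Gamma')}$ is a sum of rectifiable measures. Since $\psi$ is locally bi-Lipschitz on $\Delta^\circ$, so is $q|_{\Gamma'}$. Thus $q(\Gamma'\setminus R)=0$. ∎

### 4.7 A rule for Lipschitz graphs

The rule below projects a point on a plane that approximates the graph at the scale of the distance from the point to the graph. The Fourier estimate in the proof is the $L^2$ case of the one in Dorronsoro (1985).

**Lemma 11.** *Let $g:\mathbb R^k\to\mathbb R^{D-k}$ have compact support and Lipschitz constant at most $\epsilon=1/24$. Let $\lambda$ be the image of Lebesgue measure under $\gamma(u)=(u,g(u))$. There are a Lipschitz map $\Psi:\mathbb R^D\to\mathbb R^D$, equal to the identity on the graph, and functions $\Theta_r\ge0$ such that*

$$
|a_\lambda(r^{-2},x)-\Psi(x)|\le Cr\,e^{M^2/64}\,\Theta_r(u),\qquad x=(u,z),\quad M=\frac{|z-g(u)|}r, \tag{15}
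$$

$$
\sum_n\frac1n\int\Theta_{1/\sqrt n}(u)^2\,du<\infty. \tag{16}
$$

*Proof.* Let $g_s$ be the mollification of $g$ at scale $s$ by a smooth radial probability density supported in the unit ball. For $x=(u,z)$, let $\Pi_s(x)$ be the orthogonal projection of $x$ on the graph of

$$
\ell_s(u')=g_s(u)+\nabla g_s(u)(u'-u).
$$

Put $h=|z-g(u)|$. Define $\Psi(x)=\Pi_h(x)$ if $h>0$, and $\Psi(x)=x$ otherwise. The first derivatives of $g_s(u)$ in $(s,u)$ are bounded, those of $\nabla g_s(u)$ are $O(1/s)$, and $|z-g_s(u)|\le h+s$. Therefore $\Psi$ is locally Lipschitz off the graph, with a uniform constant. Since $|\Psi(x)-x|\le2h$, it is Lipschitz everywhere.

Define

$$
\beta(u,r)^2=r^{-2}\!\int|g-\ell_r|^2(u+rv)\,e^{-|v|^2/4}dv,\qquad
\beta_1(u,s)=|\partial_sg_s(u)|+s|\partial_s\nabla g_s(u)|,
$$

$$
\Theta_r(u)=\beta(u,r)+\int_0^\infty\min\Big\{\frac sr,\frac rs\Big\}\beta_1(u,s)\frac{ds}s .
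$$

By Plancherel's theorem,

$$
\int\big(\beta(u,r)^2+\beta_1(u,r)^2\big)du\le C\int|\xi|^2|\hat g(\xi)|^2\min\Big\{r|\xi|,\frac1{r|\xi|}\Big\}^2d\xi .
$$

Moreover, $\sum_nn^{-1}\min\{s\sqrt n,1/(s\sqrt n)\}$ is bounded in $s$. Together with the Cauchy–Schwarz inequality and $\nabla g\in L^2$, this proves (16).

Next, $|\partial_s\Pi_s(x)|\le C(1+h/s)\beta_1(u,s)$. Integrating between $r$ and $h=Mr$ gives

$$
|\Pi_r(x)-\Psi(x)|\le Cr(1+M^2)\Theta_r(u).
$$

It remains to compare $a_\lambda(r^{-2},x)$ with $\Pi_r(x)$. For $\tau\in[0,1]$, let $g^\tau=\ell_r+\tau(g-\ell_r)$, and let $a^\tau$ be the posterior mean at $(r^{-2},x)$ when $g$ is replaced by $g^\tau$. Then $a^0=\Pi_r(x)$ and $a^1=a_\lambda(r^{-2},x)$. In the variable $v=(u'-u)/r$, the posterior density is proportional to $e^{-W_\tau}$, where

$$
W_\tau(v)=\frac{|v|^2}2+\frac{|g^\tau(u+rv)-z|^2}{2r^2}.
$$

The function $g^\tau$ is $\epsilon$-Lipschitz and $|g^\tau(u)-z|\le(M+1)r$. Hence

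$$
\tfrac12|v|^2-\epsilon(M+1)|v|\le W_\tau(v)-W_\tau(0)\le|v|^2+\epsilon(M+1)|v|,
$$

so the posterior density is at most $Ce^{2\epsilon^2(M+1)^2}e^{-|v|^2/4}$. Also,

$$
|\partial_\tau W_\tau(v)|\le(M+1+|v|)\,r^{-1}|g-\ell_r|(u+rv).
$$

The derivative $\partial_\tau a^\tau$ is the posterior mean of $(0,g-\ell_r)$ minus the posterior covariance of the graph point with $\partial_\tau W_\tau$. The graph point is $2r$-Lipschitz in $v$. By the Cauchy–Schwarz inequality,

$$
|\partial_\tau a^\tau|\le Cr(M+1)e^{4\epsilon^2(M+1)^2}\beta(u,r)\le Cr\,e^{M^2/64}\beta(u,r).
$$

Integration in $\tau$ completes the proof of (15). ∎

### 4.8 Proof of Theorem 2

*A reference prior.* Consider a $C^1$ submanifold of dimension $k\ge1$ in an open face, which we may take to be $\Delta^\circ$. Near any of its points, the image of the submanifold under $\psi$ is a graph over its tangent plane, with arbitrarily small Lipschitz constant. After a cutoff, it coincides over a small ball $B\subset\mathbb R^k$ with a graph $\gamma$ as in Lemma 11. We take $B$ so small that, near $\gamma(\bar B)$, the sphere is a graph of bounded slope over its tangent hyperplane at the chosen point. That hyperplane contains $\mathbb R^k$.

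Let $q'$ be the image under $\chi\circ\gamma$ of the uniform law on $B$, with corresponding $\rho'$ and $p_n'$. Put $\Phi'=\chi\circ\Psi\circ\psi$. This map is Lipschitz near $\operatorname{supp}q'$ and fixes that set pointwise. We claim that

$$
\sum_nH^2(p_n',\Phi'(e_n))<\infty\qquad\rho'\text{-a.s.} \tag{17}
$$

Let $x_n$ be obtained by adding to $e_n$ an independent vector, uniform on a fundamental cell of the lattice of possible values of $e_n$. Then $|x_n-e_n|\le C/n$. Put $r=n^{-1/2}$ and $\Omega_n=\{|e_n-\tilde\theta|\le r\log n\}$. Almost surely, $\Omega_n$ occurs for all large $n$. For large $n$ and on $\Omega_n$, write $y_n=\psi(x_n)=(u_n,z_n)$ and $M_n=|z_n-g(u_n)|/r$.

Condition on $\psi(\tilde\theta)=\gamma(u_0)$. Stirling's formula and the inequality $\mathrm{KL}(x,\theta)\ge\frac14|\psi(x)-\psi(\theta)|^2$ show that the law of $y_n$, restricted to $\Omega_n$, has a density on the sphere bounded by

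$$
Cr^{-d}\exp\big(-|y-\gamma(u_0)|^2/(4r^2)\big),
$$

uniformly in $u_0\in B$. Also $M_n\le2|y_n-\gamma(u_0)|/r$. Integrating out the $d-k$ coordinates of the sphere other than $u$, we get

$$
\mathsf E\big[e^{M_n^2/32}\Theta_r(u_n)^2\mathbf 1_{\Omega_n}\,\big|\,u_0\big]\le Cr^{-k}\int\Theta_r(u)^2e^{-|u-u_0|^2/(8r^2)}du .
$$

The average of the right side over $u_0\in B$ is at most $C\int\Theta_r^2$. By (15) and (16),

$$
\sum_n|a_\lambda(n,y_n)-\Psi(y_n)|^2\mathbf 1_{\Omega_n}<\infty\qquad\text{a.s.},
$$

the sum being over large $n$.

Almost surely $u_0$ is interior to $B$. Then the part of the graph outside $\gamma(B)$ changes $a_\lambda(n,y_n)$ by an exponentially small amount, and Lemma 10, applied to $q'$, gives $|\psi(p_n')-a_\lambda(n,y_n)|=O(n^{-3/4})$. Furthermore, $|\Psi(y_n)-\Psi(\psi(e_n))|=O(1/n)$. Applying $\chi$, we obtain $\sum|p_n'-\Phi'(e_n)|^2<\infty$ a.s. Both sequences tend to $\tilde\theta\in\Delta^\circ$, so (17) follows.

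For $k=0$, (17) is trivial, with $q'$ a point mass and $\Phi'$ constant.

*Assembling the pieces.* By the definition of $R$ and inner regularity, there are disjoint compact sets $K_l\subset R$ of positive mass which exhaust $R$ up to a null set, and such that each $q(\cdot\mid K_l)$ is absolutely continuous with respect to a reference prior $q_l'$ of the above kind. We may assume $K_l\subset\operatorname{supp}q_l'$. Let $\Phi_l$ be the corresponding rule.

Apply Lemma 5(a) to $q(\cdot\mid K_l)\ll q$ and to $q(\cdot\mid K_l)\ll q_l'$. With (17) and the triangle inequality, this gives

$$
\sum_nH^2(p_n,\Phi_l(e_n))<\infty\qquad\rho\text{-a.s. on }\{\tilde\theta\in K_l\}.
$$

Choose $m$ so that $K=K_1\cup\dots\cup K_m$ satisfies $q(R\setminus K)<\varepsilon$. Take small disjoint compact neighbourhoods of $K_1,\dots,K_m$, each within its own open face, and set $\Phi=\Phi_l$ on the $l$-th one. Extend $\Phi$ to a Lipschitz map on $\Delta$, and compose it with the nearest-point projection onto $\Delta$. On $\{\tilde\theta\in K_l\}$, the frequency a.s. ends up in the $l$-th neighbourhood. Hence $\sum H^2(p_n,\Phi(e_n))<\infty$ a.s. on $\{\tilde\theta\in K\}$. Both assertions now follow, the second from Lemma 5(b). ∎

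### 4.9 Proof of Corollary 4

As in Subsection 4.6, we may assume that $\bar\theta\in\Delta^\circ$ a.s. Put $f_n'=(1-2^{-n})\Phi(\bar e_n)+2^{-n}\upsilon$. Let $Q$ be the law whose predictive distributions are $\sum_if_n'(i)\,p_n(\cdot\mid A_i)$. Their Hellinger distance from $p_n$ is $H(f_n',\bar p_n)$. By (2), the restriction of $\rho$ to the event

$$
S=\Big\{\sum_n|\bar p_n-\Phi(\bar e_n)|^2<\infty\Big\}
$$

is absolutely continuous with respect to $Q$.

The cell labels are exchangeable under $\rho$, and under $Q$ they have predictive distributions $f_n'$. Let $\bar Z$ be the limiting likelihood ratio of these two laws of the labels. Since $Q\{\bar Z=\infty\}=0$, we have $\bar Z<\infty$ a.s. on $S$. On the other hand, Theorem 1 and (2), applied to the labels, give $\bar Z=\infty$ a.s. on $\{\bar\theta\notin\bar R\}$. ∎
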